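# FINITE-STEP ALGORITHMS AND THE ORDERFIELD PROPERTY FOR ZERO-SUM STOCHASTIC GAMES WITH DISCOUNTED AND AVERAGE PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine whether the orderfield property guarantees that zero-sum stochastic games can be solved with a bounded number of arithmetic operations and comparisons. For classes defined by rational polynomial conditions, it does for discounted values, discounted optimal strategies and average values. It does not for average optimal stationary strategies. We also find all classes with the property that are closed under adding state and action rewards and under redirecting transitions. Every game in such a class is either a mixture of ARAT and single-controller states or has separable rewards and transitions. One algorithm, based on policy improvement, solves all of these under both criteria.

2020 *Mathematics Subject Classification.* Primary: 91A15; Secondary: 90C40, 12E25.

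*Key words and phrases.* Stochastic games, orderfield property, finite-step algorithm, additive reward additive transition, switching control, policy iteration.

## 1. Preliminaries.

### 1.1. Introduction.

In a stochastic game, as defined by Shapley [21], two players repeatedly choose actions that determine both a payment and the distribution of the next state. Shapley established the existence of the discounted value, and Mertens and Neyman [13] that of the average value. Either value can be irrational when the data are rational. A class of games whose solutions lie in the field generated by the data is said to have the orderfield property.

Five such classes are classical:

- perfect information games;
- single-controller games [17];
- switching control games [7];
- games with additive rewards and additive transitions (ARAT) [20];
- games with separable rewards and state-independent transitions (SER-SIT) [18].

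Each has a finite algorithm that exploits its particular structure. Two general questions arose from this work. Bourque and Raghavan [4], in presenting their policy improvement algorithm for ARAT games, record as open whether the orderfield property always brings with it a finite-step algorithm for the value and optimal strategies, discounted or undiscounted. Earlier, Raghavan and Filar [19] asked for a characterization of the games with the property.

In this paper we answer the first question for classes defined by finitely many polynomial conditions with rational coefficients. We take "finite-step" to mean that the number of operations is bounded over the class. The answer is yes for the value under either criterion and for discounted optimal strategies (Theorem 2.3). If the conditions are linear, it is enough that the rational members of the class have rational values. The answer is no for average optimal stationary strategies, even in a linearly defined class with five states and fixed deterministic transitions (Theorem 2.4).

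We answer the second question for classes closed under three operations: adding a reward that depends on the state, adding rewards that depend on the individual actions, and following each transition by a fixed random move. The single-controller, switching control, ARAT and SER-SIT classes are all closed in this sense, and perfect information games are ARAT games.

Such a class has the orderfield property if and only if each member is of one of two kinds (Theorem 3.7). In the first kind, every state is ARAT or has a single controller. In the second, rewards and transitions are sums of a term in the state and a term in the pair of actions. Among closed classes, the classical list therefore lacks only mixtures and a small extension of SER-SIT games. For these classes the first question has a positive answer in full, because solving a member reduces to the algorithm of [4] or to one matrix game (Theorem 3.8).

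If closure under action rewards is dropped, more classes appear. We characterize these by their Shapley operators (Theorem 3.2) and show that their values have polynomial length. A recent algorithm for contractions [6] then computes the values exactly in polynomial time (Section 4).

The closest earlier work concerns sufficient conditions. Sinha [23] and Neogy et al. [14] obtained the orderfield property for mixtures of switching control and ARAT states. Krishnamurthy, Parthasarathy and Ravindran [11] treated further mixtures. Our classification is a converse to results of this type. Avrachenkov et al. [2] approached the question of [19] by enlarging the field, and showed that games with algebraic data have algebraic values. Asadi and Chatterjee [1], proving a conjecture from [16], showed that every real algebraic number is the value of a rational game.

Exact algorithms for general rational games are given in [8, 15]. They manipulate algebraic numbers, and their step counts grow with the length of the data. For recursive games, [26] computes values in time polynomial in the input and output lengths.

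### 1.2. Games and their values.

A **game** $\Gamma$ has states $S=\{1,\dots,N\}$, finite action sets $A$ and $B$, rewards $r(s,a,b)$ and transition probabilities $p(t\mid s,a,b)$. Player 1 chooses the row $a$ and maximizes. Player 2 chooses the column $b$ and minimizes. Action sets that vary with the state can be brought to this form by repeating actions.

For $v\in\mathbf R^S$ let $G_s(v)$ be the matrix with entries
$$G_s(v)_{ab}=r(s,a,b)+\sum_t p(t\mid s,a,b)\,v(t).$$
The **Shapley operator** is $\Phi(v)_s=\operatorname{val}G_s(v)$. It is monotone and commutes with adding constants. Hence it is nonexpansive in the maximum norm and in the span seminorm $\max_s v(s)-\min_s v(s)$.

For $\beta\in(0,1)$ the **discounted value** $v_\beta$ is the unique solution of $v=\Phi(\beta v)$. Optimal mixed actions in the games $G_s(\beta v_\beta)$ form optimal stationary strategies [21]. The **average value** equals $\lim_{\beta\to1}(1-\beta)v_\beta$ [13]. A strategy is **average optimal** if it guarantees this value from every initial state, the payoff being the lower limit of the expected average rewards.

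We verify average optimality by the following form of Kohlberg's invariant half-lines [10].

**Lemma 1.1.** *Let $g,w\in\mathbf R^S$. Suppose that for every state $s$ and every $\tau\ge\tau_0$, the mixed actions $x_s,y_s$ are optimal in $G_s(w+\tau g)$, and that this game has value $w(s)+(\tau+1)g(s)$. Then $g$ is the average value, and the stationary strategies $x,y$ are average optimal.*

*Proof.* Consider $n$ stages with terminal payment $w+\tau_0g$. By induction on $n$, both $x$ and $y$ guarantee $w+(\tau_0+n)g$. Divide by $n$. □

By the theorem of Shapley and Snow [22], the value of any matrix game equals
$$\det K\,/\,(\mathbf 1^{\top}\operatorname{adj}(K)\,\mathbf 1)\tag{1}$$
for some square submatrix $K$ for which the denominator is nonzero.

### 1.3. Classes and algorithms.

A **class** is a set of games with the same $S,A,B$. We identify a game with its vector of data. In Section 2 the data include $\beta$ when payoffs are discounted.

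Throughout, **semialgebraic** means defined by a finite Boolean combination of polynomial inequalities *with rational coefficients*. A class is **polyhedral** if these inequalities can be taken linear. By Tarski's quantifier elimination, both values are semialgebraic functions of the data.

**Definition 1.2.** A class has the **orderfield property** for a criterion if the value of each member lies in the field generated by its data. It has the **full orderfield property** if, in addition, both players have optimal stationary strategies with entries in that field.

**Definition 1.3.** A **finite-step algorithm** for a class starts from the data and finitely many rational constants, and uses arithmetic operations and comparisons. The number of operations must be bounded by a constant depending only on the class.

Pivoting and policy improvement methods that never repeat a basis or a policy are finite-step. In particular, matrix games have a finite-step algorithm. Without the bound, the existence question would be trivial: one could list the elements of the field generated by the data and test candidates until one succeeds.

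A finite-step algorithm has finitely many computation paths, so each output is given by one of finitely many rational functions of the data. The orderfield property is therefore necessary for such an algorithm to exist.

## 2. Finite-step algorithms for general classes.

### 2.1. Values and discounted optimal strategies.

We use Hilbert's irreducibility theorem in the following form (see [12, Chapter 9]):

> If $P\in\mathbf Q[z_1,\dots,z_d,T]$ is irreducible and has positive degree in $T$, then the rational points $z$ for which $P(z,T)$ is irreducible of the same degree are dense in $\mathbf R^d$.

Density follows from the usual statement for integer specializations $n_i$ by substituting $z_i=z_i^0+1/(kn_i)$, with $z^0$ rational and $k$ a large integer.

We also use a standard fact about dimension. The dimension of a semialgebraic set equals that of its Zariski closure, and also equals the largest transcendence degree over $\mathbf Q$ of one of its points.

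**Lemma 2.1.** *Let $h$ be a semialgebraic function on an open set $X\subseteq\mathbf R^d$, taking rational values at rational points. There are a nonzero polynomial $H$ and finitely many rational functions $R_j$, all over $\mathbf Q$, such that whenever $z\in X$ and $H(z)\neq0$, we have $h(z)=R_j(z)$ for some $j$.*

*Proof.* The graph of $h$ lies in the zero set of a nonzero polynomial over $\mathbf Q$. Let $P_j(z,T)$ be its irreducible factors. The semialgebraic sets $Z_j=\{z\in X: P_j(z,h(z))=0\}$ cover $X$.

Suppose $Z_j$ has an interior point. Then $P_j$ involves $T$, and $P_j(z,T)$ has a rational root for all rational $z$ in an open set. By Hilbert's theorem, $P_j=V_j(z)T-U_j(z)$. Put $R_j=U_j/V_j$.

Each remaining $Z_j$ lies in the zero set of a nonzero polynomial over $\mathbf Q$. Let $H$ be the product of these polynomials and the $V_j$. □

In particular, every nonempty open subset of $X$ contains a nonempty open set on which $h$ is a rational function. Under a stronger hypothesis, the exceptional set can be removed.

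**Lemma 2.2.** *Let $h$ be a semialgebraic function on a semialgebraic set $X$, with $h(z)\in\mathbf Q(z)$ for every $z\in X$. Then there are finitely many rational functions over $\mathbf Q$ such that at each point of $X$ one of them is defined and equals $h$.*

*Proof.* We use induction on $d=\dim X$, starting from the empty set. The graph of $h$ has dimension $d$. Let $Y$ be one of the finitely many irreducible components of its Zariski closure over $\mathbf Q$, and suppose that $Y$ meets the graph in a set of dimension $d$.

That set contains a point $(z,h(z))$ of transcendence degree $d$. A polynomial over $\mathbf Q$ vanishes at this point if and only if it vanishes on $Y$. Write $h(z)=U(z)/V(z)$ with $V(z)\ne0$. Then $VT-U$ vanishes on $Y$, and $V$ vanishes only on a subset of $Y$ of dimension less than $d$.

We obtain finitely many quotients $U/V$ that give $h$ outside a semialgebraic subset of $X$ of smaller dimension. The induction hypothesis applies to that subset. □

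We can now give the positive part of the answer.

**Theorem 2.3.** *Fix the discounted or the average criterion. Suppose that a class $\mathcal C$ satisfies one of the following:*

1. *$\mathcal C$ is semialgebraic and has the orderfield property;*
2. *$\mathcal C$ is polyhedral, and every member with rational data has a rational value.*

*Then a finite-step algorithm computes the value of every member of $\mathcal C$. In the discounted case it also computes optimal stationary strategies.*

*Proof.* Let $h$ be a coordinate of the value. We first show that the second hypothesis implies the first.

Partition $\mathcal C$ into finitely many relatively open rational polyhedra, on each of which every transition probability is either positive or identically zero. On such a polyhedron $X$, the function $h$ is continuous. For discounted payoffs this follows from the contraction principle. For average payoffs it is Solan's theorem that the value is continuous when the support of the transitions is fixed [24].

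Use some of the data as coordinates on the affine hull of $X$, and apply Lemma 2.1. Choose a rational $z^0\in X$ with $H(z^0)\ne0$. Given $z\in X$, put $z_\lambda=z+\lambda(z^0-z)$. The polynomial $\lambda\mapsto H(z_\lambda)$ is nonzero. Hence, for some $j$, we have $h(z_\lambda)=R_j(z_\lambda)$ along a sequence $\lambda\downarrow0$. The right side is a rational function of $\lambda$ over $\mathbf Q(z)$, so its limit $h(z)$ lies in $\mathbf Q(z)$.

Now assume the first hypothesis, and take the functions $R_j$ of Lemma 2.2. By quantifier elimination, the set where $R_j$ is defined and equals $h$ is described by the signs of finitely many polynomials over $\mathbf Q$. The algorithm evaluates these polynomials, selects a valid $j$, and returns $R_j(z)$. In the discounted case it then solves the matrix games $G_s(\beta v_\beta)$. □

Some restriction on the class is needed. In [16] there are games of a fixed size whose data are rational functions of an integer $k$ and whose average value is $\sqrt k$. Those with $k$ a perfect square have rational values, but no finite list of rational functions of $k$ gives these values.

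### 2.2. Average optimal strategies.

For $(\theta,\varepsilon)\in[1,2]\times[0,1]$ define a game with states $1,2,+,0,-$. The states $+,0,-$ are absorbing, with rewards $1,0,-\varepsilon$ per stage. States 1 and 2 are shown below. Each entry gives the reward and then the next state.

$$
\text{State 1:}\quad
\begin{array}{|c|c|c|c|}\hline
0;\,2&-1;\,1&1;\,0&0;\,0\\\hline
-\theta;\,1&0;\,2&1;\,0&0;\,0\\\hline
0;\,+&0;\,+&0;\,-&0;\,0\\\hline
\end{array}
\qquad
\text{State 2:}\quad
\begin{array}{|c|c|c|c|}\hline
0;\,1&\theta+\varepsilon;\,2&1;\,0&0;\,0\\\hline
1;\,2&0;\,1&1;\,0&0;\,0\\\hline
0;\,+&0;\,+&0;\,-&0;\,0\\\hline
\end{array}
$$

These games form a polyhedral class. The third row acts like the absorbing row of the Big Match [3]. It helps player 1 under discounting, but for $\varepsilon>0$ an average optimal stationary strategy cannot use it.

**Theorem 2.4.** *This class has the full orderfield property for every discount factor and for average payoffs. No finite-step algorithm computes an average optimal stationary strategy for player 1 on this class, or even on its rational members.*

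*Proof.* For discounted payoffs, consider the vector $v$ with
$$v(1)=v(2)=v(0)=0,\qquad v(+)=\frac1{1-\beta},\qquad v(-)=\frac{-\varepsilon}{1-\beta}.$$
In $G_1(\beta v)$ and $G_2(\beta v)$ the fourth column is zero, and the mixed action $(\beta,0,1-\beta)$ earns at least zero against every column. Thus $v=v_\beta$, and these actions are optimal.

It follows that the average value at states 1 and 2 is zero, and that the fourth column is average optimal for player 2. If $\varepsilon=0$, the third row is average optimal for player 1. From now on let $\varepsilon>0$.

For $z>0$ put $w(1)=0$ and $w(2)=w(0)=z$. Add to each reward the change in $w$ caused by the transition. This does not alter average payoffs. The upper left blocks become
$$
\begin{pmatrix} z&-1\\-\theta&z\end{pmatrix}\ \text{ at state 1},\qquad
\begin{pmatrix} -z&\theta+\varepsilon\\1&-z\end{pmatrix}\ \text{ at state 2},\tag{2}
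$$
and the other entries of the first two rows are nonnegative.

Choose a rational $z$ with $\theta<z^2<\theta+\varepsilon$. Let player 1 use the first two rows in the ratio $z:1$ at state 1 and $1:z$ at state 2. By (2), every column then gives a nonnegative expected modified reward. This rational strategy is therefore average optimal, which proves the first assertion.

Now let $x$ be any average optimal stationary strategy. It gives probability zero to the third row at both states, since otherwise the third column yields a negative average payoff. Let $x_1,x_2$ be its probabilities at state 1.

Use (2) with $z=\sqrt{\theta+\varepsilon}$. Suppose player 2 uses the first two columns at state 2 in the ratio $z:1$. Then the expected modified reward there is zero, and play moves to state 1 with positive probability. Whichever of the first two columns is used at state 1, that state has positive long-run frequency. Both columns must therefore give a nonnegative expected modified reward at state 1. Hence $x_2>0$ and
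$$\frac{\theta}{\sqrt{\theta+\varepsilon}}\le\frac{x_1}{x_2}\le\sqrt{\theta+\varepsilon}.\tag{3}$$

Suppose a finite-step algorithm produces $x$ for all rational $(\theta,\varepsilon)$. Then $x_1/x_2$ is always given by one of finitely many rational functions. For infinitely many rational $\theta$, the same function $R$ is used along some sequence $\varepsilon\downarrow0$. Write $R=\varepsilon^kU/V$, where $k$ is an integer and the polynomials $U(\theta,0)$ and $V(\theta,0)$ are nonzero.

By (3), we have $k=0$ and $U(\theta,0)^2=\theta\,V(\theta,0)^2$ for infinitely many $\theta$. This is then an identity of polynomials. It is impossible, because the two sides have degrees of different parity. □

## 3. Closed classes with the orderfield property.

### 3.1. Piecewise affine Shapley operators.

In Sections 3.1 and 3.2 all games have rational data, and $\beta$ is specified separately.

**Definition 3.1.** We consider three operations on a game, each with rational parameters.

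- Adding **state rewards** replaces $r(s,a,b)$ by $r(s,a,b)+c(s)$.
- Adding **action rewards** replaces $r(s,a,b)$ by $r(s,a,b)+d^1(a)+d^2(b)$.
- **Redirection** by a stochastic matrix $M$ replaces $p(t\mid s,a,b)$ by $\sum_{t'}p(t'\mid s,a,b)M_{t't}$.

A class is **closed** if all three operations preserve it. A closed class need not be semialgebraic.

Write $[v]=v-v(N)\mathbf 1$ and $E=\{v:v(N)=0\}$. On $E$ the span is a norm. The **reduced operator** $\varphi:E\to E$ is $\varphi(u)=[\Phi(u)]$. We call a continuous map **piecewise affine** if at each point it agrees with one of finitely many affine maps.

By (1), $\varphi$ agrees at each point with one of finitely many rational maps over $\mathbf Q$. Call such a map a **piece** if it agrees with $\varphi$ on a nonempty open set. These open sets have dense union. Thus $\varphi$ is piecewise affine if and only if all its pieces are affine. In that case, by continuity, it agrees with a piece at every point.

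**Theorem 3.2.** *Let a class of rational games be closed under state rewards and redirection, and let $\beta_0\in(0,1)$ be rational. The following are equivalent.*

- (a) *Every member has a rational $\beta_0$-discounted value.*
- (b) *Every member has a rational average value.*
- (c) *Every member has a piecewise affine reduced operator.*

*Proof.* Assume (c). For $\beta\in(0,1)$, the vector $w=[v_\beta]$ satisfies $w=\varphi(\beta w)$. Let $u\mapsto k+Lu$ be a piece that agrees with $\varphi$ at $\beta w$. Since the piece agrees with $\varphi$ on an open set, $L$ is nonexpansive in the span norm. Therefore
$$w=(I-\beta L)^{-1}k,\qquad v_\beta=w+\frac{\operatorname{val}G_N(\beta w)}{1-\beta}\,\mathbf 1.\tag{4}$$
By (1) and (4), $v_\beta$ is given at each $\beta$ by one of finitely many rational functions of $\beta$ over $\mathbf Q$. This proves (a). One of these functions is used along a sequence $\beta\to1$, which proves (b).

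Conversely, assume (a) or (b), and fix a member of the class. We may suppose $N\ge2$. Put $\beta=\beta_0$ in case (a) and $\beta=1$ in case (b). For $c\in E$ and a stochastic matrix $M$ with positive entries, let $\bar Mw=[Mw]$. The map $\bar M$ contracts the span norm. So the equation
$$w=c+\varphi(\beta\bar Mw)\tag{5}$$
has a unique solution $w\in E$, and it depends continuously on $(c,\bar M)$.

We claim that $w$ is rational when $c$ and $M$ are. The game with Shapley operator $v\mapsto c+\Phi(Mv)$ belongs to the class. In case (a), $w=[v_\beta]$ for that game, and the claim follows.

In case (b), equation (5) says that $c+\Phi(Mw)=w+g\mathbf 1$ for a number $g$. By Lemma 1.1, $g$ is the average value at every state. Add to every row of $M$ the same small rational vector $\delta$ with sum zero. This leaves $\bar M$ and $w$ unchanged and replaces $g$ by $g+\delta\cdot w$. Both numbers are rational. Since $\delta$ is arbitrary and $w(N)=0$, the claim follows.

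The map $M\mapsto\bar M$ is a rational affine surjection from the matrices with unit row sums onto the linear maps of $E$. Consequently, the inverses $\Lambda=(\beta\bar M)^{-1}$, for positive $M$ with $\bar M$ invertible, form a nonempty open semialgebraic set. Each rational $\Lambda$ in this set comes from a rational $M$. With $u=\beta\bar Mw$, equation (5) becomes
$$\Lambda u-c=\varphi(u).$$
Its solution $u(\Lambda,c)$ is continuous, semialgebraic, and rational at rational points.

Let $\varphi_0$ be a piece that agrees with $\varphi$ on a nonempty open set $\Omega$. The pairs $(\Lambda,c)$ with $u(\Lambda,c)\in\Omega$ form a nonempty open set. By Lemma 2.1, on a smaller open set we have $u=U(\Lambda,c)/V(\Lambda,c)$, where $U$ is a polynomial vector and $V$ is a nonzero polynomial. Thus
$$V\big(\Lambda,\Lambda u-\varphi_0(u)\big)\,u=U\big(\Lambda,\Lambda u-\varphi_0(u)\big)$$
on a nonempty open set of real pairs $(\Lambda,u)$. The identity then holds for all complex pairs at which $\varphi_0(u)$ is defined.

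It follows that whenever $V(\Lambda,c)\neq0$, the complex affine subspace $\{(u,y):y=\Lambda u-c\}$ meets the graph of $\varphi_0$ in at most one point.

The Zariski closure $Y$ of this graph is an irreducible variety of dimension $N-1$ in a space of dimension $2(N-1)$. A general affine subspace of dimension $N-1$ has the form above. It also avoids the part of $Y$ outside the graph, which has smaller dimension. So $Y$ has degree one. An irreducible variety of degree one is an affine subspace [9, Lecture 18]. Hence $\varphi_0$ is affine. □

### 3.2. The classification.

We next define the two kinds of games that occur in closed classes.

**Definition 3.3.** A state $s$ is **ARAT** if both $r(s,a,b)$ and $p(\cdot\mid s,a,b)$ are sums of a function of $a$ and a function of $b$. It has a **single controller** if $p(\cdot\mid s,a,b)$ is independent of $a$ or independent of $b$. A game is a **mixture** if every state is ARAT or has a single controller. A game is **separable** if
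$$r(s,a,b)=c(s)+\rho(a,b),\qquad p(t\mid s,a,b)=\nu(t\mid s)+\pi(t\mid a,b).\tag{6}$$

SER-SIT games are the separable games with $\nu=0$. Regard the entries of $G_s$ as affine functions of $v$. Then a game is separable exactly when, for all $s$ and $t$, the entries of $G_t-G_s$ are all the same function.

A **box** is a set $Q=\{a_0,a_1\}\times\{b_0,b_1\}$ with two rows and two columns. At a state $s$, write $G_{ij}$ for the entry of $G_s$ at $(a_i,b_j)$, and define the affine functions
$$\alpha=G_{10}-G_{00},\qquad\gamma=G_{01}-G_{00},\qquad\mu=G_{11}-G_{10}-G_{01}+G_{00}.$$
The box is **tame** at $s$ if $\mu=0$ identically, or if $\mu$ and at least one of $\alpha,\gamma$ are constant. Otherwise it is **wild** at $s$.

Add action rewards $d_1$ to row $a_1$ and $d_2$ to column $b_1$. If these actions have probabilities $\xi$ and $\eta$, the payoff in the box is
$$G_{00}+\xi(\alpha+d_1)+\eta(\gamma+d_2)+\xi\eta\mu .$$
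Let $O_s$ be the open set of triples $(v,d_1,d_2)$ for which $\mu\neq0$ and both
$$\xi^*=-(\gamma+d_2)/\mu\qquad\text{and}\qquad\eta^*=-(\alpha+d_1)/\mu$$
lie in $(0,1)$. On $O_s$ these are the unique optimal strategies, and the value of the box is
$$G_{00}-W_s,\qquad\text{where}\quad W_s=\frac{(\alpha+d_1)(\gamma+d_2)}{\mu}.\tag{7}$$
Outside $O_s$ the box has a pure saddle point.

For a tame box, either $O_s$ is empty or $W_s$ is affine in $v$. The value of a tame box is therefore piecewise affine in $v$.

For a wild box, $O_s$ is nonempty, and $W_s$ is not affine provided we exclude at most one value of $d_1$ and one value of $d_2$. To see this, suppose first that $\mu$ is constant. Then $W_s$ is a polynomial of degree two. If $\mu$ is not constant, it divides $\alpha+d_1$ for at most one $d_1$, and $\gamma+d_2$ for at most one $d_2$. We call the rational pairs $(d_1,d_2)$ that avoid the excluded values **admissible**.

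The first lemma describes states without wild boxes. Two rows are **parallel** at $s$ if the difference between their entries in $G_s$ is the same in every column.

**Lemma 3.4.** *Fix a state $s$.*

1. *If all boxes meeting some row are tame, then $p(\cdot\mid s,a,b)=p^1(a)+p^2(b)$ for some vectors $p^1(a),p^2(b)$.*
2. *Suppose the transitions have this form, $p^2$ is not constant, and $p^1(a)\ne p^1(a')$. If all boxes with rows $a,a'$ are tame, then these rows are parallel.*
3. *If all boxes are tame, then $s$ is ARAT or has a single controller.*

*Proof.* In a tame box $\mu$ is constant. So the difference between the transitions of any row and those of the given row is independent of the column. This proves part 1.

In part 2, a box with columns $b,b'$ such that $p^2(b)\ne p^2(b')$ has nonconstant $\alpha$ and $\gamma$. Hence $\mu=0$, and the difference between the two rows is the same in columns $b$ and $b'$. If $p^2(b)=p^2(b')$, compare both columns with one where $p^2$ is different.

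In part 3, suppose $s$ has no single controller. Then neither $p^1$ nor $p^2$ is constant. By part 2, rows with different $p^1$ are parallel. By transitivity all rows are parallel, so $s$ is ARAT. □

In the next two lemmas we make the following assumption.

> (P) After any rational action rewards are added, $\Phi(v)_s-\Phi(v)_t$ is piecewise affine in $v$, for all states $s,t$.

We use two observations. First, a rational function that is piecewise affine on a nonempty open set is affine. Second, when $v$ ranges over a bounded set, we can delete rows by giving them very negative action rewards, and delete columns by giving them very positive ones. Thus (P) also applies, on bounded sets, to submatrices chosen in the same way at all states.

**Lemma 3.5.** *Assume* (P). *If a box $Q$ is wild at $s$, then it is wild at every state $t$, and the four entries of $G_t-G_s$ on $Q$ are equal.*

*Proof.* Delete all actions outside $Q$. Suppose that some nonempty open subset of $O_s$ is disjoint from $O_t$. Fix an admissible pair $(d_1,d_2)$ for which this subset contains an open set of vectors $v$. For these $v$, the value at $t$ is one of four affine functions, and the value at $s$ is given by (7). By (P), $W_s$ is affine, a contradiction. Hence $O_s\subseteq\overline{O_t}$.

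In particular, $O_s\cap O_t$ is nonempty. Choose a point in it whose pair $(d_1,d_2)$ is admissible at $s$. For this pair, (P) shows that $W_s-W_t$ is affine. So $W_t$ is not affine, and $Q$ is wild at $t$. Exchanging $s$ and $t$ gives $\overline{O_s}=\overline{O_t}$.

Fix $v$ with $\mu_s(v)\mu_t(v)\neq0$, where subscripts denote the state. The section of $\overline{O_s}$ at $v$ is a rectangle. One side has endpoints $-\alpha_s$ and $-\alpha_s-\mu_s$, and the other has endpoints $-\gamma_s$ and $-\gamma_s-\mu_s$. The rectangle for $t$ is the same, so at $v$
$$(\alpha_t,\gamma_t,\mu_t)=(\alpha_s,\gamma_s,\mu_s)\qquad\text{or}\qquad(\alpha_t,\gamma_t,\mu_t)=(\alpha_s+\mu_s,\ \gamma_s+\mu_s,\ -\mu_s).$$
Each alternative defines an affine subspace of vectors $v$, and together they cover a dense set. So one of them holds identically.

The second alternative makes $W_s+W_t$ affine. Since $W_s-W_t$ is affine for the chosen pair, $W_s$ would be affine too. Therefore the first alternative holds, which is the assertion. □

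We now extend this agreement from a wild box to the rows and columns through it.

**Lemma 3.6.** *Assume* (P), *and let $Q$ be wild. For any states $s,t$, all entries of $G_t-G_s$ lying in a row or a column of $Q$ are equal.*

*Proof.* Let $D$ be $G_t-G_s$ with its common entry on $Q$ subtracted from every entry. Let $b$ be a column outside $Q$. We show that $D_{a_0b}=D_{a_1b}=0$. The argument for a row outside $Q$ is the same with the players exchanged.

If either of the boxes $\{a_0,a_1\}\times\{b_0,b\}$ and $\{a_0,a_1\}\times\{b_1,b\}$ is wild, Lemma 3.5 gives the result. So suppose both are tame at every state, and that $D_{a_0b}$ and $D_{a_1b}$ are not both zero.

The map $(v,d_1,d_2)\mapsto(v,\xi^*,\eta^*)$ is a homeomorphism from $O_s=O_t$ onto $\{v:\mu\ne0\}\times(0,1)^2$. We can therefore choose a point of $O_s$, with $(d_1,d_2)$ admissible, at which
$$(1-\xi^*)D_{a_0b}+\xi^*D_{a_1b}\neq0 .$$
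After exchanging $s$ and $t$ if necessary, this number is negative.

Give column $b$ a rational action reward such that, against $\xi^*$, it pays strictly more than the value of $Q$ at $s$ and strictly less than the value of $Q$ at $t$. These inequalities persist for nearby $v$. Delete all actions except $a_0,a_1,b_0,b_1,b$.

At $s$, the resulting $2\times3$ game has the value (7). At $t$, its value is less than that of $Q$, because $\xi^*$ is the only optimal strategy of player 1 in $Q$. The value of a $2\times3$ game is the least of the values of its three boxes. So the value at $t$ is the smaller of the values of two tame boxes, and it is piecewise affine. By (P), $W_s$ is affine, a contradiction. □

These lemmas yield the classification.

**Theorem 3.7.** *Let $\mathcal C$ be a closed class of rational games, and let $\beta\in(0,1)$ be rational. The following are equivalent.*

- (a) *$\mathcal C$ has the orderfield property for $\beta$-discounted payoffs.*
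- (b) *$\mathcal C$ has the orderfield property for average payoffs.*
- (c) *Every member of $\mathcal C$ is a mixture or is separable.*
- (d) *A finite-step algorithm computes the value and optimal stationary strategies of every member, for every discount factor and for average payoffs.*

*Proof.* Clearly (d) implies (a) and (b). Theorem 3.8 below shows that (c) implies (d).

Assume (a) or (b), and fix a member of $\mathcal C$. By Theorem 3.2 it satisfies (P). If no box is wild at any state, the game is a mixture by Lemma 3.4.

Otherwise let $Q=\{a_0,a_1\}\times\{b_0,b_1\}$ be wild. Fix states $s,t$, and define $D$ as in the proof of Lemma 3.6. Then $D$ vanishes in the rows and columns of $Q$. Let $a$ be any other row.

If some wild box meets row $a$, then $D$ is constant along that row by Lemma 3.6. Since $D_{ab_0}=0$, the row is zero.

If no wild box meets row $a$, then the transitions at $s$ and at $t$ are additive, by part 1 of Lemma 3.4. The function $\mu$ of $Q$ is then constant. As $Q$ is wild, we have $p^1(a_0)\ne p^1(a_1)$ and $p^2(b_0)\ne p^2(b_1)$ at both states. Choose $a'\in\{a_0,a_1\}$ with $p^1(a')\ne p^1(a)$ at $s$. The same inequality holds at $t$, because $D$ vanishes in column $b_0$. By part 2 of Lemma 3.4, rows $a$ and $a'$ are parallel at both states. Thus $D_{ab}-D_{a'b}$ is independent of $b$. It vanishes at $b_0$, and row $a'$ of $D$ is zero, so row $a$ is zero as well.

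Hence $D=0$ for all $s,t$, and the game is separable. □

The three operations preserve mixtures and preserve separable games. These games therefore form the largest closed class with the orderfield property.

Closure under redirection cannot be omitted from the theorem. Games that move through their states in a fixed order and end in an absorbing state are solved by backward induction, whatever their structure.

Closure under action rewards cannot be omitted either. Suppose that at each state
$$G_s(v)_{ab}=\ell_a(v)+H_{ab}\,m(v),$$
where the affine functions $\ell_a,m$ and the constant matrix $H$ may depend on $s$. On each of the half-spaces $m\ge0$ and $m\le0$, player 1 has an optimal action in a fixed finite set. This set comes from the vertices of (8) below, with $H$ or $-H$ in place of the rewards. So $\Phi$ is piecewise affine, and these games have rational values by Theorem 3.2. In general they are neither mixtures nor separable.

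### 3.3. Policy improvement.

We use the following result on ARAT games, whose action sets may vary with the state [4, Theorems 2.3 and 3.10]. Under either criterion, policy improvement reaches an optimal pair $(f^1,f^2)$ of pure stationary strategies after a number of steps bounded in terms of the numbers of states and actions. The discounted version goes back to Raghavan and Syed, and for perfect information games with average payoffs an earlier algorithm is in [5].

In the average case, let $g$ and $w$ be the average payoff and the deviation vector of the final pair. The stopping rule of [4] says that $(f^1(s),f^2(s))$ is a saddle point, in the lexicographic order, of the array
$$\big(p(\cdot\mid s,a,b)\cdot g,\ \ r(s,a,b)+p(\cdot\mid s,a,b)\cdot w\big),$$
with value $(g(s),\,g(s)+w(s))$. By solving finitely many linear inequalities we obtain a **threshold** $\tau_0$. For all $\tau\ge\tau_0$, this pair of actions is a saddle point of $G_s(w+\tau g)$, with value $w(s)+(\tau+1)g(s)$.

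We turn a mixture $\Gamma$ into an ARAT game $\hat\Gamma$ by using extreme mixed actions, a device familiar from switching control games [7, 25]. Let $s$ be a state that is not ARAT and whose transitions depend only on player 1. Let $X_s$ be the finite set of mixed actions $x$ that occur in vertices of the polyhedron
$$\Big\{(x,u):\ x\text{ is a mixed action},\ \ u\le\sum_a x_a\,r(s,a,b)\text{ for all }b\Big\}.\tag{8}$$
This set contains the pure actions.

In $\hat\Gamma$, player 1 alone moves at $s$, choosing $x\in X_s$. The reward is $\min_b\sum_ax_ar(s,a,b)$, and the transitions are those of $x$. States controlled by player 2 are treated symmetrically, and ARAT states are kept as they are. Since $\Phi(v)_s$ is the maximum of a linear function over (8), the games $\Gamma$ and $\hat\Gamma$ have the same Shapley operator.

For a separable game, choose the decomposition (6) with $\pi(t\mid a,b)=\min_sp(t\mid s,a,b)$. Then $\nu$ is a nonnegative matrix with equal row sums. If these sums are one, then $\pi=0$ and the game is a mixture. Otherwise they are less than one.

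---

**Algorithm 1** Mixtures and separable games. Take $\beta=1$ for average payoffs.

1. **If** $\Gamma$ is not a mixture, solve $w=c+\beta\nu w$ and then the matrix game $H=\rho+\beta\pi w$. Return its optimal actions at every state. Return the value $w+(\operatorname{val}H)\mathbf 1/(1-\beta)$ if $\beta<1$, and $(\operatorname{val}H)\mathbf 1$ if $\beta=1$.
2. **Otherwise** construct $\hat\Gamma$ and solve it by policy improvement, obtaining $(f^1,f^2)$.
3. **If** $\beta<1$, return the value $v_\beta$ of $\hat\Gamma$ and optimal actions in the games $G_s(\beta v_\beta)$ of $\Gamma$.
4. **If** $\beta=1$, compute $g$, $w$ and $\tau_0$, and return $g$ with the following strategies. At an ARAT state use $f^1(s)$ and $f^2(s)$. At any other state the controller uses the mixed action selected in $\hat\Gamma$, and the opponent uses an optimal action in $G_s(w+\tau_0g)$.

---

**Theorem 3.8.** *Algorithm 1 is a finite-step algorithm. For every mixture or separable game with real data, it returns the value and optimal stationary strategies under the chosen criterion.*

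*Proof.* Each line takes a number of operations bounded in terms of $N$, $|A|$ and $|B|$.

In line 1, $G_s(\beta w)$ is the matrix $H$ with $w(s)$ added to every entry. For $\beta<1$, the returned vector therefore solves Shapley's equation. For $\beta=1$, Lemma 1.1 applies with $g=(\operatorname{val}H)\mathbf 1$.

Line 3 is correct because $\Gamma$ and $\hat\Gamma$ have the same Shapley operator.

In line 4 we have $\Phi(w+\tau g)=w+(\tau+1)g$ for all $\tau\ge\tau_0$. The actions taken from $\hat\Gamma$ are optimal in $G_s(w+\tau g)$ for all these $\tau$. It remains to check the opponent's action at a controlled state.

Say player 1 controls $s$, and $y_s$ is optimal in $G_s(w+\tau_0g)$. Since $X_s$ contains the pure actions, the lexicographic saddle condition gives $p(\cdot\mid s,a)\cdot g\le g(s)$ for every row $a$. When $\tau_0$ is replaced by a larger $\tau$, the payoff of each row against $y_s$ therefore increases by at most $(\tau-\tau_0)g(s)$. This is exactly the increase in the value, so $y_s$ remains optimal. Lemma 1.1 completes the proof. □

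## 4. Implementation in polynomial time.

A finite-step algorithm need not be fast. For the games in Theorem 3.2, which include those in Theorem 3.7, we can also bound the bit complexity. In this section "polynomial" refers to the binary length of the input, and the polynomials do not depend on the class.

**Theorem 4.1.** *Let a rational game have a piecewise affine reduced operator. Its average value has polynomial length, and so does its discounted value for any rational $\beta$ included in the input.*

*Proof.* A coordinate of a piece is a difference of two quotients (1). The product $q(u)$ of their denominators is a nonzero polynomial on $E$ of degree at most $2|A|$. Let $e_1,\dots,e_{N-1}$ be the coordinate vectors of $E$. The polynomial $q(u)\prod_i q(u+e_i)$ has degree at most $2N|A|$. So it is nonzero at some integer point $u$ with coordinates between $0$ and $2N|A|$.

The piece is affine, so its coefficients are determined by its values at $u$ and at the points $u+e_i$. These values are computed from determinants of matrices whose entries have polynomial length. Hence the coefficients have polynomial length.

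Now apply Cramer's rule to (4), and use (1) for $\operatorname{val}G_N(\beta w)$. At each $\beta$, every coordinate of $(1-\beta)v_\beta$ equals one of finitely many quotients of integer polynomials in $1-\beta$. Their degrees and coefficient lengths are polynomial. This proves the discounted assertion. The average value is the limit of one of these quotients, so it is zero or a ratio of two coefficients. □

The last result uses a recent theorem of OpenAI, in the form presented by Fearnley [6, Theorem 4.1]. It concerns a map of $[0,1]^N$ to itself that contracts the maximum norm by a factor $\lambda<1$ and can be evaluated in polynomial time. The theorem states that an $\varepsilon$-approximate fixed point can be found in time polynomial in the input length, with $\lambda$ and $\varepsilon$ written in binary. Nothing above depends on this theorem.

**Corollary 4.2.** *One deterministic polynomial-time algorithm computes the exact discounted value, discounted optimal stationary strategies, and the exact average value of every rational game with a piecewise affine reduced operator. In particular, it does so in every class of rational games that has the orderfield property and is closed under state rewards and redirection.*

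*Proof.* After rescaling, $v\mapsto\Phi(\beta v)$ is such a contraction, and it is evaluated by linear programming. We can therefore approximate $v_\beta$ to polynomially many bits. By Theorem 4.1, continued fractions recover it exactly. Linear programming then gives the strategies.

For the average value, consider the quotients in the proof of Theorem 4.1. By Cauchy's bound on roots, there is a polynomially bounded $k$ such that on $(1-2^{-k},1)$ none of them has a pole and no two distinct ones agree. By continuity, each coordinate of $(1-\beta)v_\beta$ equals a single quotient on this interval.

That quotient has a finite limit at $\beta=1$ and coefficients of polynomial length. So, after $k$ is increased polynomially, it differs from its limit by at most $2^k(1-\beta)$ on the interval. We may thus choose a $\beta$ of polynomial length for which $(1-\beta)v_\beta$ is close enough to recover the average value by continued fractions. □
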